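# Accelerated SGD Without Synchronization

Claude

*Autonomous unpublished manuscript*

## Abstract

Variance reduction, coordinate sampling and Nesterov's acceleration have all been combined with asynchronous execution. The accelerated combinations, however, keep some global coordination: a barrier between stages, a shared iteration counter, or a common clock. We show that none is needed. We give an algorithm, *local asynchronous accelerated SGD* (LAASGD), in which every worker repeats one fixed rule and touches only the memory of one sample and its features. With $n$ samples, $m$ coordinate blocks, condition number $\kappa$ and delay $\tau\le nm$, it needs
$$\mathcal O\Big(\big(nm+\sqrt{nm(m+\tau\Delta)\kappa}\big)\log\tfrac1\epsilon\Big)$$
partial gradients, where $\Delta$ is at most the largest feature frequency. Reads may be inconsistent, and the strongly convex regularizer may be nonsmooth. For $m=1$ and $\tau\le 1/\Delta$, this is the optimal sequential complexity. If the objective only has quadratic growth, an equally local variant loses a factor $\mathcal O(\log 2\kappa)$. This answers a question of Zhou, So and Cheng on asynchronous accelerated SAGA.

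## 1 Introduction

Stochastic gradient descent (SGD) and its descendants are the standard tools for regularized empirical risk minimization,
$$\min_{x\in\mathbb R^d}\ \Phi(x)=F(x)+R(x),\qquad F(x)=\frac1n\sum_{i=1}^n f_i(x),\quad R(x)=\sum_{l=1}^d r_l(x_l).\tag{1}$$
Each loss $f_i$ is smooth and convex, and depends only on a set $S_i$ of coordinates. For least squares or logistic regression, $S_i$ is the support of the feature vector $a_i$. The regularizer may be an $L_2$ penalty, an elastic net, or a box constraint.

Three techniques make SGD faster.

(1) *Variance Reduction (VR)* uses old gradients as control variates and gives linear convergence [Johnson and Zhang, 2013; Defazio *et al.*, 2014].

(2) *Stochastic Coordinate Sampling (SC)* differentiates with respect to one block of coordinates at a time [Nesterov, 2012].

(3) *Nesterov's Acceleration (NA)* replaces the condition number by its square root [Nesterov, 2004; Allen-Zhu, 2017].

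Meng *et al.* [2016] asked whether all three can work together in an asynchronous algorithm, and proposed AASGD. Their algorithm is asynchronous within a stage. Between stages, the workers meet to compute a full gradient and reset the whole model. The sharper method of Zhou *et al.* [2021] also works in stages. In contrast, ASAGA [Leblond *et al.*, 2017] has no stages, but it is not accelerated.

The difficulty is that momentum moves every coordinate at every iteration. A worker can postpone the movement of an untouched coordinate only if it later knows how many iterations have passed. This raises the question of whether the optimal rate requires any shared notion of time. Zhou *et al.* [2021] list an asynchronous accelerated SAGA as an open problem, together with support for proximal operators and a finer measure of sparseness.

We address all three with one algorithm, LAASGD. It has no stages, full gradients, restarts, counters or timestamps.

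First, we prove that it attains the optimal accelerated rate for every sparsity pattern and every separable strongly convex regularizer. Its speedup is linear up to order $m/\Delta$ workers. Beyond that, and up to order $nm$ workers, the speedup is at least the square root of their number, even on dense data.

Second, we remove the need for a strongly convex regularizer, at the price of one logarithm and still without coordination.

Section 2 reviews earlier work and Section 3 gives the algorithm. Section 4 contains the theorems and their proofs. Section 5 gives examples, and Section 6 concludes.

## 2 Backgrounds

### 2.1 SGD and its Acceleration Methods

Partition the coordinates into blocks $C_1,\dots,C_m$, and let $P_j$ be the projection onto $C_j$. Put
$$N=nm,\qquad n_l=|\{i:l\in S_i\}|,\qquad p_l=\frac{n_l}{N},\qquad \Delta_0=\max_l\frac{n_l}{n}.$$
We assume $n_l\ge1$, since any other coordinate can be optimized separately. For a uniform pair $(i,j)$, the probability that $l\in S_i\cap C_j$ is $p_l$. For a vector $v$, we write $|v|$ for its entrywise absolute value.

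**Variance Reduction.** SAGA [Defazio *et al.*, 2014] stores a gradient $\alpha_i$ for each sample, together with the mean $\bar\alpha$. It steps along $\nabla f_i(x)-\alpha_i+\bar\alpha$. Sparse variants keep $\bar\alpha_l$ only on the touched coordinates and weight it by $1/p_l$ [Mania *et al.*, 2017; Leblond *et al.*, 2017]. Pedregosa *et al.* [2017] weight the regularizer in the same way.

**Stochastic Coordinate Sampling.** The vector $mP_j\nabla f_i(x)$ is an unbiased estimate of $\nabla f_i(x)$. A stored gradient can also be refreshed one block at a time [Hanzely *et al.*, 2018].

**Nesterov's Acceleration.** The gradient is taken at a convex combination of a fast iterate and a slow *anchor*. Katyusha [Allen-Zhu, 2017] has one common anchor, which its loopless version moves after a coin toss [Kovalev *et al.*, 2020]. RPDG [Lan and Zhou, 2018] and SSNM [Zhou *et al.*, 2019] keep one anchor per sample. These methods are sequential, and their steps are dense.

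### 2.2 Existing Convergence Analysis

Meng *et al.* [2016] state a square root speedup for AASGD. They require their mini-batch sparseness to be less than $\min\{\mu^2,1/16\}$, where $\mu$ is the convexity parameter. They also bound $\tau$ by a multiple of the inverse eighth root of the sparseness.

The closest later results have $m=1$. The table omits the factor $\log(1/\epsilon)$ and assumes $\tau=\mathcal O(n)$.

| Method | Iterations | Barriers | Nonsmooth $R$ |
|---|---|---|---|
| ASAGA [Leblond *et al.*, 2017] | at best $n+\kappa(1+\tau\sqrt{\Delta_0})$ | none | see [Pedregosa *et al.*, 2017] |
| AS-Acc-SVRG [Zhou *et al.*, 2021] | $n+\sqrt{n\kappa(1+\tau\sqrt{\Delta_0})}$ | every $\Theta(n)$ iterations | no |
| LAASGD (Theorem 4.1) | $n+\sqrt{n\kappa(1+\tau\Delta)}$, with $\Delta\le\Delta_0$ | none | yes |

The first two results do not require the strong convexity to lie in $R$. Theorem 4.3 covers that case. The order $n+\sqrt{n\kappa}$ cannot be improved even without delays [Woodworth and Srebro, 2016; Lan and Zhou, 2018].

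Other accelerated asynchronous methods use a global iteration index [Fang *et al.*, 2018; Hannah *et al.*, 2019; Hendrikx *et al.*, 2019] or a common clock [Even *et al.*, 2021].

We borrow the per-sample anchors of RPDG and SSNM, and the coin of loopless Katyusha. Our look-ahead step is related to the sparse variance correction of Zhou *et al.* [2021] and to PURE-CD [Alacaoglu *et al.*, 2020; 2022]. PURE-CD is the closest sequential method: it obtains accelerated rates with sparse updates for linear models, using proximal maps of the conjugate losses. We use only partial gradients of general convex losses, and we allow both the model and the gradient table to be stale.

## 3 Local Asynchronous Accelerated SGD

The memory consists of cells of two kinds.

- *Coordinate cell* $l$ holds a number $z_l$, the entries $\alpha_{il}$ for the samples with $l\in S_i$, and their mean $\bar\alpha_l=\frac1n\sum_i\alpha_{il}$. We put $\alpha_{il}=0$ when $l\notin S_i$.
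- *Sample cell* $i$ holds an anchor $\phi_i\in\mathbb R^{S_i}$.

One access to one cell is atomic, and accesses by different workers may interleave. No access involves two cells, and no cell is held while a gradient is computed. The cells may therefore live on different machines, with no master.

**Algorithm 1** Local Asynchronous Accelerated SGD (LAASGD)

**Require:** a point $x^0$ and parameters $\gamma,\theta,(\eta_l)$. Initially $z=x^0$, $\phi_i=x^0_{S_i}$, and $\alpha=\bar\alpha=0$.

Each worker repeats the following steps.

1. Independently draw uniform $i\in[n]$ and $j\in[m]$, and a coin $\xi\in\{0,1\}$ with mean $1/m$.
2. For each $l\in S_i$, read $(\hat z_l,\hat\alpha_{il},\hat{\bar\alpha}_l)$ from cell $l$. Compute
$$x_l=\operatorname{prox}_{\eta_l r_l}(\hat z_l-\eta_l\hat{\bar\alpha}_l),\qquad G_l=(\hat z_l-x_l)/\eta_l.$$
3. In one access to sample cell $i$, form $y=(1-\theta)\phi_i+\theta x_{S_i}$, and set $\phi_i\leftarrow y$ if $\xi=1$.
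4. Compute $g_l=\nabla_l f_i(y)$ for $l\in S_i\cap C_j$.
5. For each $l\in S_i\cap C_j$, in one access to cell $l$, set
$$z_l\leftarrow z_l-\gamma\Big(m(g_l-\hat\alpha_{il})+\frac{G_l}{p_l}\Big),\qquad \bar\alpha_l\leftarrow\bar\alpha_l+\frac{g_l-\alpha_{il}}n,\qquad \alpha_{il}\leftarrow g_l.$$

Here $\operatorname{prox}_{\eta r}(v)=\arg\min_x\{r(x)+(x-v)^2/(2\eta)\}$. An iteration uses one partial gradient and $\mathcal O(|S_i|)$ scalar operations, including proximal maps. The total memory is $\mathcal O(\sum_i|S_i|)$.

The table $\alpha$ provides VR, the block $j$ provides SC, and the anchors provide NA. An anchor moves only when its own sample is drawn, so different anchors drift apart. The analysis never needs them to agree, and this is why no clock is required. The look-ahead in step 2 pays for both the irregular updates of $z_l$ and the stale reads.

## 4 Convergence Analysis

**Assumption 1 (Smoothness).** Each $f_i$ is convex and has an $L$-Lipschitz gradient. Consequently [Nesterov, 2004, Theorem 2.1.5],
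$$f_i(\phi)\ge f_i(y)+\langle\nabla f_i(y),\phi-y\rangle+\frac1{2L}\|\nabla f_i(y)-\nabla f_i(\phi)\|^2.\tag{2}$$

**Assumption 2 (Convexity).** Each $r_l$ is proper, closed and $\mu$-strongly convex. We take $L\ge\mu$, put $\kappa=L/\mu$, and denote the minimizer of $\Phi$ by $x^*$.

**Assumption 3 (Sparseness).** Let $\mathcal K_i$ be the convex cone generated by all vectors $|\nabla f_i(x)|$ and $|\nabla f_i(x)-\nabla f_i(y)|$. The number $\Delta\le1$ satisfies
$$\Big\|\frac1n\sum_iP_jh_i\Big\|^2\le\frac\Delta n\sum_i\|P_jh_i\|^2\qquad\text{for all }j\text{ and all }h_i\in\mathcal K_i.$$
This does not restrict the data. By the Cauchy–Schwarz inequality in each coordinate, $\Delta=\Delta_0$ is always valid. Section 5 gives smaller values.

To describe delays, number the iterations $k=0,1,\dots$ in the order of their accesses in step 3. Iteration $k$ has a *read time* for every coordinate cell, which precedes that access. For $l\notin S_{i_k}$, this is the time at which the cell would have been read. Let $\hat z_k$ and $\hat\alpha_k$ be the contents of the cells at these times. Let $\mathcal F_k$ be generated by the draws before $k$ and by $(\hat z_t,\hat\alpha_t)_{t\le k}$.

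**Assumption 4 (Independent Bounded Delay).**

(a) The draw $(i_k,j_k,\xi_k)$ has the law in step 1 and is independent of $\mathcal F_k$.

(b) For an integer $1\le\tau\le N$, all writes of iteration $t$ precede all read times of iteration $k$ whenever $k>t+\tau$.

Part (a) holds when the timing of the accesses is independent of the draws. Both parts are the usual hypotheses of perturbed iterate analysis [Mania *et al.*, 2017; Leblond *et al.*, 2017; Zhou *et al.*, 2021].

We use the following parameters, with no attempt to optimize constants:
$$\rho=\frac{1}{4000\big(N+\sqrt{N(m+\tau\Delta)\kappa}\big)},\quad \theta=\rho N,\quad \gamma=\frac{3\rho}\mu,\quad \eta_l=40\gamma\Big(\frac1{p_l}+\tau\Big).\tag{3}$$
The initial error is measured by
$$\mathcal E_0=8\kappa\|x^0-x^*\|^2+\frac{3\zeta^2}{L\mu},\qquad \zeta^2=\frac1n\sum_i\|\nabla f_i(x^0)\|^2.$$

**Theorem 4.1** *Under Assumptions 1–4, LAASGD with the parameters (3) satisfies*
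$$\mathbb E\|\hat z_k-x^*\|^2\le(1-\rho)^k\mathcal E_0\qquad\text{for all }k\ge0.$$

**Proof:** Write $\mathbb E_k$ for expectation given $\mathcal F_k$. Apply the formulas of step 2 to all coordinates, obtaining $\mathcal F_k$-measurable vectors $x_k,G_k\in\mathbb R^d$. Optimality of the proximal map gives
$$s_k:=G_k-\hat{\bar\alpha}_k\in\partial R(x_k).$$
Let $\phi_{i,k}$ be the anchors just before the access of iteration $k$. They are also $\mathcal F_k$-measurable. Define
$$g_k=\nabla f_{i_k}(y_k),\qquad d_k=g_k-\nabla f_{i_k}(\phi_{i_k,k}),\qquad \delta_k=mP_{j_k}(g_k-\hat\alpha_{k,i_k}).$$
Given $\mathcal F_k$, the vectors $g_k$ and $d_k$ depend on $i_k$ but not on $j_k$ or $\xi_k$.

Let $D_k$ be diagonal, with entries $1/p_l$ on $S_{i_k}\cap C_{j_k}$ and zero elsewhere. Define the virtual iterates
$$z_0=x^0,\qquad z_{k+1}=z_k-\gamma u_k,\qquad u_k=\delta_k+D_kG_k.$$
Every access preserves the identity $\bar\alpha_l=\frac1n\sum_i\alpha_{il}$. Since $\mathbb E_kD_k=I$, it follows that
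$$\mathbb E_ku_k=\mathbb E_k\delta_k+G_k=\mathbb E_kg_k+s_k.\tag{4}$$

We measure an update $v$ by a quantity that includes its interference with concurrent updates:
$$[v]_k^2=\mathbb E_k\|v\|^2+\tau\big\|\mathbb E_k|v|\big\|^2.$$
Put $U_k=\mathbb E[u_k]_k^2$ and $Y_k=\mathbb E[\delta_k]_k^2$, with $U_t=0$ for $t<0$. Let $M=\operatorname{diag}(1/p_l+\tau)$, so that $M\preceq2NI$, and write $\|v\|_M^2=v^TMv$.

Direct calculation gives $[D_kG_k]_k^2=\|G_k\|_M^2$. Also, coordinate $l$ of $\delta_k$ is nonzero with conditional probability at most $p_l$. Therefore
$$\|\mathbb E_k\delta_k\|_M^2\le[\delta_k]_k^2,\qquad U_k\le2\mathbb E\|G_k\|_M^2+2Y_k.\tag{5}$$

*Step 1: the sample cells.* Let
$$B_i(y)=f_i(y)-f_i(x^*)-\langle\nabla f_i(x^*),y-x^*\rangle\ge0.$$
For $i=i_k$, inequality (2) and convexity give
$$B_i(y_k)\le B_i(\phi_{i,k})+\langle\nabla B_i(y_k),y_k-\phi_{i,k}\rangle-\frac{\|d_k\|^2}{2L},\qquad B_i(y_k)\le\langle\nabla B_i(y_k),y_k-x^*\rangle.$$
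Combine these with weights $1-\theta$ and $\theta$. As $\theta\le1/2$,
$$B_i(y_k)\le(1-\theta)B_i(\phi_{i,k})+\theta\langle g_k-\nabla f_i(x^*),x_k-x^*\rangle-\frac{\|d_k\|^2}{4L}.$$
Each anchor is replaced with probability $1/N$, and $\theta/N=\rho$. Hence $\Psi_k=\frac m\theta\sum_i\mathbb EB_i(\phi_{i,k})$ satisfies
$$\Psi_{k+1}\le(1-\rho)\Psi_k+\mathbb E\langle g_k-\nabla F(x^*),x_k-x^*\rangle-\frac{\mathbb E\|d_k\|^2}{4L\theta}.\tag{6}$$

*Step 2: the coordinate cells.* Let $e_k=z_k-\hat z_k$. A read of iteration $k$ contains no update with index at least $k$, and contains every update with index below $k-\tau$. Thus, entrywise,
$$|e_k|\le\gamma\sum_{t=k-\tau}^{k-1}|u_t|.$$
Split $|u_t|$ into $\mathbb E_t|u_t|$ and a martingale difference. Apply Cauchy–Schwarz to the sum of the first parts, and orthogonality to the sum of the second parts. This gives
$$\mathbb E\|e_k\|^2\le2\gamma^2\bar U_k,\qquad \bar U_k:=\sum_{t=k-\tau}^{k-1}U_t.\tag{7}$$

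By the choice of $\eta_l$,
$$z_k-x^*=(x_k-x^*)+40\gamma MG_k+e_k.\tag{8}$$
Put $V_k=\mathbb E\|z_k-x^*\|^2/(2\gamma)$. Expanding the square and using (4) and (8),
$$
\begin{aligned}
V_{k+1}={}&V_k-\mathbb E\langle g_k+s_k,x_k-x^*\rangle-40\gamma\,\mathbb E\langle MG_k,G_k+\mathbb E_k\delta_k\rangle\\
&-\mathbb E\langle e_k,\mathbb E_ku_k\rangle+\frac\gamma2\mathbb E\|u_k\|^2.
\end{aligned}
$$
By (5), the term with coefficient $-40\gamma$ is at most $-20\gamma\mathbb E\|G_k\|_M^2+20\gamma Y_k$. By (7), the second line is at most
$$\frac{\mathbb E\|e_k\|^2}{2\gamma\tau}+\frac\gamma2\mathbb E\big(\tau\|\mathbb E_ku_k\|^2+\|u_k\|^2\big)\le\frac\gamma\tau\bar U_k+\frac\gamma2U_k.$$
From (7), (8) and $M\preceq2NI$, we also have
$$\rho V_k\le\frac\mu2\mathbb E\|x_k-x^*\|^2+4800\rho N\gamma\,\mathbb E\|G_k\|_M^2+3\rho\gamma\bar U_k.$$
Here $4800\rho N\le10$. Moreover, (5) gives $-10\mathbb E\|G_k\|_M^2\le-5U_k+10Y_k$. Combining these bounds,
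$$
\begin{aligned}
V_{k+1}\le{}&(1-\rho)V_k-\mathbb E\langle g_k+s_k,x_k-x^*\rangle+\frac\mu2\mathbb E\|x_k-x^*\|^2\\
&-4\gamma U_k+\gamma\Big(\frac1\tau+3\rho\Big)\bar U_k+30\gamma Y_k.
\end{aligned}\tag{9}
$$

*Step 3: the stale table.* We claim that
$$Y_k\le6000(m+\tau\Delta)\big(\mathbb E\|d_k\|^2+Q_k\big),\tag{10}$$
where
$$Q_k=e^{-k/(2N)}\zeta^2+\frac1N\sum_{0\le t<k}e^{-(k-t)/(2N)}\mathbb E\|d_t\|^2.$$
The age of a table entry is correlated with the iterates, and writes may arrive out of order. We therefore dominate the error by past vectors $d_t$, with weights that depend only on draws made after $t$.

Fix $k$ and a pair $(i,j)$. Call $t<k$ a *hit* if $i_t=i$ and at least one of $j_t=j$, $\xi_t=1$ holds. Each iteration is a hit with probability at most $2/N$. Let $\chi_t$ indicate that $(i,j)$ is not drawn at any index in the open interval $(t+\tau,k-\tau)$. Let $\chi_{\rm in}$ indicate that it is not drawn in $[0,k-\tau)$.

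Write $d_k(i)$ for the value of $d_k$ when $i_k=i$, and set
$$h_{ij}=|d_k(i)|+\sum_{t\text{ hit}}\chi_t|d_t|+\chi_{\rm in}|\nabla f_i(x^0)|.$$
This vector is $\mathcal F_k$-measurable and lies in $\mathcal K_i$.

Suppose $(i_k,j_k)=(i,j)$, and fix $l\in S_i\cap C_j$. Suppose the entry $\hat\alpha_{k,il}$ was written by iteration $v$. Then $v$ is a hit, and telescoping the changes of the anchor gives
$$g_{k,l}-\hat\alpha_{k,il}=d_{k,l}+\sum_{v<t<k,\ i_t=i}\xi_td_{t,l}-(1-\xi_v)d_{v,l}.$$
A draw of $(i,j)$ in $(v+\tau,k-\tau)$ would have overwritten this entry before it was read. So $\chi_t=1$ for all $t\ge v$.

If the entry has never been written, then $\chi_{\rm in}$ and all the $\chi_t$ equal one. The difference is then $d_{k,l}+\sum_{t<k,\,i_t=i}\xi_td_{t,l}+\nabla_lf_i(x^0)$.

In both cases $|\delta_k|\le mP_jh_{ij}$. In particular, $\mathbb E_k|\delta_k|\le\sum_j\frac1n\sum_iP_jh_{ij}$. Applying Assumption 3 in each block yields
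$$[\delta_k]_k^2\le m(m+\tau\Delta)\,\frac1N\sum_{i,j}\|P_jh_{ij}\|^2.\tag{11}$$

We bound the expected average in (11) for each of the three parts of $h_{ij}$. The first part gives $\mathbb E\|d_k\|^2/m$. The last gives at most $e^{1-k/N}\zeta^2/m$, because $\tau\le N$.

For the middle part, let $b_t$ be one plus the number of hits in $(t,k)$. Different hits have different values of $b_t$, and $\sum_{b\ge1}b^{-2}<2$. By Cauchy–Schwarz,
$$\Big\|P_j\sum_{t\text{ hit}}\chi_t|d_t|\Big\|^2\le2\sum_{t\text{ hit}}\chi_tb_t^2\|P_jd_t\|^2.$$
The factor $\chi_tb_t^2$ is independent of $\mathcal F_{t+1}$. Put $w=(k-t)/N$. Then
$$\Pr(\chi_t=1)\le e^{-(k-t-2\tau-1)/N}\le e^{3-w}.$$
Conditioned on $\chi_t=1$, the later hits are still independent, each with probability at most $2/N$. Hence
$$\mathbb E[\chi_tb_t^2]\le e^{3-w}(1+3w)^2\le24e^3e^{-w/2}.$$
Since $d_t$ does not depend on $(j_t,\xi_t)$,
$$\frac1N\sum_{i,j}\mathbb E\big[\mathbf 1_{\{t\text{ is a hit for }(i,j)\}}\|P_jd_t\|^2\big]\le\frac{2}{Nm}\mathbb E\|d_t\|^2.$$
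As $96e^3<2000$, the middle part gives at most
$$\frac{2000}{Nm}\sum_{t<k}e^{-(k-t)/(2N)}\mathbb E\|d_t\|^2.$$
Adding the three parts costs a factor of three. Together with (11), this proves (10).

*Step 4: the potential.* Put $\Gamma=180000\,\gamma(m+\tau\Delta)$, so that $30\gamma Y_k\le\Gamma(\mathbb E\|d_k\|^2+Q_k)$. By (3),
$$20L\theta\Gamma=1.08\cdot10^7\,\rho^2N(m+\tau\Delta)\kappa\le1.\tag{12}$$
The definition of $Q_k$ gives $Q_{k+1}\le(1-\frac1{3N})Q_k+\frac1N\mathbb E\|d_k\|^2$. Since $\rho N\le1/12$,
$$4N\Gamma Q_{k+1}\le(1-\rho)4N\Gamma Q_k-\Gamma Q_k+4\Gamma\mathbb E\|d_k\|^2.\tag{13}$$

Next let $Z_k=2\gamma\sum_{h=1}^\tau(2-h/\tau)U_{k-h}$. Its weights lie in $[2\gamma,4\gamma]$, and the weight of each past term falls by at least $2\gamma/\tau$ in one step. Thus
$$Z_{k+1}\le(1-\rho)Z_k+4\gamma U_k-\gamma\Big(\frac2\tau-4\rho\Big)\bar U_k.\tag{14}$$

Define $W_k=V_k+\Psi_k+4N\Gamma Q_k+Z_k$, and add (6), (9), (13) and (14). The terms in $g_k$, $U_k$ and $\Gamma Q_k$ cancel. The coefficient of $\mathbb E\|d_k\|^2$ is nonpositive by (12). The coefficient of $\bar U_k$ is nonpositive because $7\rho\tau\le1$. We obtain
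$$W_{k+1}\le(1-\rho)W_k-\mathbb E\langle s_k+\nabla F(x^*),x_k-x^*\rangle+\frac\mu2\mathbb E\|x_k-x^*\|^2.\tag{15}$$

Now $s_k\in\partial R(x_k)$ and $-\nabla F(x^*)\in\partial R(x^*)$. By Assumption 2, the inner product is at least $\mu\|x_k-x^*\|^2$. Hence $W_k\le(1-\rho)^kW_0$.

Finally, (7) and $Z_k\ge2\gamma\bar U_k$ give
$$\mathbb E\|\hat z_k-x^*\|^2\le4\gamma W_k.\tag{16}$$
Using $\gamma N/\theta=3/\mu$, smoothness and (12),
$$\gamma W_0\le\frac{1+3\kappa}2\|x^0-x^*\|^2+\frac{3\zeta^2}{5L\mu}\le\frac{\mathcal E_0}4.\qquad\square$$

To discuss speedup, we follow the convention of Meng *et al.* [2016]: $P$ workers complete iterations $P$ times as fast as one worker, and $\tau=\mathcal O(P)$.

**Corollary 4.2** *Under Assumptions 1–4, LAASGD reaches $\mathbb E\|\hat z_k-x^*\|^2\le\epsilon$ with*
$$\mathcal O\Big(\big(nm+\sqrt{nm(m+\tau\Delta)\kappa}\big)\log\frac{\mathcal E_0}\epsilon\Big)$$
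*partial gradients. Relative to the sequential bound $\mathcal O(m(n+\sqrt{n\kappa})\log(\mathcal E_0/\epsilon))$, the speedup is linear when $\tau\le\frac m\Delta\max\{1,n/\kappa\}$. For every $\tau\le nm$, it is $\Omega(\sqrt P)$.*

**Proof:** The count follows from Theorem 4.1. Under the stated condition, $nm\tau\Delta\kappa\le\max\{m^2n\kappa,(nm)^2\}$, so delay changes the count by a constant factor. In general it changes the count by a factor of at most $\sqrt{1+\tau\Delta/m}=\mathcal O(\sqrt P)$. $\square$

**Remarks:** (1) Each technique has a visible role. VR and NA give the optimal order $n+\sqrt{n\kappa}$. SC splits this work into smaller tasks, and raises the guaranteed range of linear speedup from $1/\Delta_0$ to $m/\Delta_0$. We do not use a separate coordinate smoothness constant.

(2) One final proximal gradient step from $\hat z_k$, with step size $1/L$, gives a feasible point with objective error at most $\frac L2\|\hat z_k-x^*\|^2$.

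We next allow the curvature to come from the losses, as in [Meng *et al.*, 2016].

**Assumption 2′ (Quadratic Growth).** Each $r_l$ is proper, closed and convex. There is a minimizer $x^*$ such that $\Phi(x)-\Phi(x^*)\ge\frac\mu2\|x-x^*\|^2$ for all $x$. Again we take $L\ge\mu$.

This assumption cannot be used directly in (15), because the losses are evaluated at different points. The proximal point method [Rockafellar, 1976] would restore strong convexity, but its outer iterations are barriers. We instead let the proximal center move slowly and locally.

Add a number $q_l$ to cell $l$, with initial value $x_l^0$, and change Algorithm 1 in two places.

- In step 2, also read $\hat q_l$, and use $r_l+\frac\mu2(\cdot-\hat q_l)^2$ in place of $r_l$.
- In step 5, also add $\sigma(\hat z_l-\hat q_l)/p_l$ to $q_l$.

The vectors $\hat q_t$ for $t\le k$ are now included in $\mathcal F_k$.

**Theorem 4.3** *There are absolute constants $\nu,C>0$ with the following property. Suppose Assumptions 1, 2′, 3 and 4 hold. Use the parameters (3), and put $T=\lceil\rho^{-1}\log(\kappa/\nu^2)\rceil$ and $\sigma=\nu/T$. Then the modified algorithm satisfies*
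$$\mathbb E\|\hat z_k-x^*\|^2\le C(1-\sigma/4)^k\mathcal E_0\qquad\text{for all }k\ge0.$$

**Proof:** We write $\lesssim$ for an inequality up to an absolute constant that does not depend on $\nu$. Take $\nu\le1/2$ and put $\lambda=1-\sigma/4$. Then $T\ge N\ge\tau$, $\sigma\le\nu\rho$, and $\lambda^{-T}\le2$. Define
$$v_k=\hat z_k-\hat q_k,\qquad q_0=x^0,\qquad q_{k+1}=q_k+\sigma D_kv_k,\qquad a_k=\mathbb E\|q_k-x^*\|^2.$$

Let $\Pi(q)$ minimize $\Phi(x)+\frac\mu2\|x-q\|^2$. This map is nonexpansive and fixes $x^*$. Since $\mu(q-\Pi(q))\in\partial\Phi(\Pi(q))$, quadratic growth gives
$$\langle q-\Pi(q),\Pi(q)-x^*\rangle\ge\tfrac12\|\Pi(q)-x^*\|^2.$$
It follows that $\|\Pi(q)-x^*\|\le\frac23\|q-x^*\|$, and so
$$\langle q-x^*,\Pi(q)-q\rangle\le-\tfrac13\|q-x^*\|^2.\tag{17}$$

*Step 1: changing the reference point.* The derivations of (15) and (16) did not use the optimality of $x^*$ or the form of the regularizer. Let $q^\circ$ be $\mathcal F_{k_0}$-measurable and put $x^\circ=\Pi(q^\circ)$. Both inequalities then hold for $k\ge k_0$ with $x^\circ$ in place of $x^*$. Call the resulting potential $W_k^\circ$. Its terms $Q_k$ and $Z_k$ do not depend on the reference point.

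Now
$$s_k-\mu(x_k-\hat q_k)\in\partial R(x_k),\qquad -\nabla F(x^\circ)-\mu(x^\circ-q^\circ)\in\partial R(x^\circ).$$
Monotonicity of $\partial R$ and Young's inequality give
$$\langle s_k+\nabla F(x^\circ),x_k-x^\circ\rangle\ge\tfrac34\mu\|x_k-x^\circ\|^2-\mu\|\hat q_k-q^\circ\|^2.$$
Since $\gamma\mu=3\rho$, inequality (15) becomes
$$\gamma W_{k+1}^\circ\le(1-\rho)\gamma W_k^\circ-\tfrac34\rho\,\mathbb E\|x_k-x^\circ\|^2+3\rho\,\mathbb E\|\hat q_k-q^\circ\|^2.\tag{18}$$

*Step 2: the center controls the other variables.* Fix a horizon $K$. All indices below are at most $K$. Define the finite numbers
$$A_q=\max_{k\le K}\lambda^{-k}a_k,\qquad A_v=\max_{k\le K}\lambda^{-k}\mathbb E\|v_k\|^2.$$
For $\max\{0,k-T\}\le t\le k$, both $|q_k-q_t|$ and $|\hat q_k-q_t|$ are entrywise at most $\sigma\sum_h|D_hv_h|$, where the sum is over $\max\{0,k-T\}\le h<k$. The splitting used for (7) bounds the second moment of this vector by $2\sigma^2(N+T)\sum_h\mathbb E\|v_h\|^2$. Therefore
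$$\mathbb E\|q_k-q_t\|^2+\mathbb E\|\hat q_k-q_t\|^2\lesssim\nu^2A_v\lambda^k.\tag{19}$$

Let $J_k=\frac1n\sum_i\mathbb E\|\phi_{i,k}-x^*_{S_i}\|^2$. Convexity of the squared norm gives
$$J_{k+1}\le(1-\rho)J_k+\rho\,\mathbb E\|x_k-x^*\|^2.$$
Put $X_k=\gamma W_k+\frac34J_k$, where $W_k$ has reference point $x^*$. Taking $q^\circ=x^*$ in (18),
$$X_{k+1}\le(1-\rho)X_k+3\rho\,\mathbb E\|\hat q_k-x^*\|^2.$$
Summing this recursion, with (19) and $\sigma\le\rho$, gives $X_k\lesssim(X_0+A_q+\nu^2A_v)\lambda^k$. By (16) and (19), it follows that $A_v\lesssim X_0+A_q+\nu^2A_v$.

For small enough $\nu$, the last term can be absorbed. With $A=X_0+A_q$, we get
$$A_v\lesssim A,\qquad X_k\lesssim A\lambda^k.\tag{20}$$

*Step 3: tracking the proximal point.* For $k\ge T$, take $k_0=k-T$ and $q^\circ=q_{k_0}$. By smoothness, the Bregman term of sample $i$ in $W_{k_0}^\circ$ is at most $\frac L2\|\phi_{i,k_0}-x^\circ_{S_i}\|^2$. Also $\|x^\circ-x^*\|\le\|q_{k_0}-x^*\|$. Since $\gamma N/\theta=3/\mu$,
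$$\gamma W_{k_0}^\circ\lesssim\kappa(X_{k_0}+a_{k_0})\lesssim\kappa A\lambda^k.$$
Iterate (18) from $k_0$ to $k$, and use (16), (19) and (20). This gives
$$\mathbb E\|\hat z_k-\Pi(q_{k_0})\|^2\lesssim(\kappa e^{-\rho T}+\nu^2)A\lambda^k\lesssim\nu^2A\lambda^k.$$
By (19) and nonexpansiveness of $\Pi$, the error $w_k=v_k-(\Pi(q_k)-q_k)$ therefore satisfies
$$\mathbb E\|w_k\|^2\lesssim\nu^2A\lambda^k\qquad(k\ge T).\tag{21}$$

*Step 4: contraction of the center.* For $k\ge T$, expand $\|q_{k+1}-x^*\|^2$ and use (17):
$$a_{k+1}\le a_k-\frac{2\sigma}3a_k+\frac\sigma6a_k+6\sigma\,\mathbb E\|w_k\|^2+\sigma^2N\,\mathbb E\|v_k\|^2.$$
By (20), (21) and $\sigma N\le\nu$, there is an absolute constant $C_1$ with
$$a_{k+1}\le(1-\sigma/2)a_k+C_1\sigma\nu A\lambda^k.$$
Thus $\lambda^{-k}a_k\le\lambda^{-T}a_T+4C_1\nu A$ for $k\ge T$. For $k\le T$, inequalities (19) and (20) give $\lambda^{-k}a_k\lesssim a_0+\nu^2A$. Hence
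$$A_q\lesssim a_0+\nu(X_0+A_q).$$
As $a_0\le2X_0$, a sufficiently small absolute $\nu$ gives $A_q\lesssim X_0$.

Now (16) and (20) yield $\mathbb E\|\hat z_k-x^*\|^2\lesssim X_0\lambda^k$. Since $X_0\lesssim\mathcal E_0$ and $K$ was arbitrary, the theorem follows. $\square$

**Corollary 4.4** *Let $R=0$, let $F$ be $\mu$-strongly convex, and suppose Assumptions 1, 3 and 4 hold. The modified algorithm reaches mean squared error $\epsilon$ with*
$$\mathcal O\Big(\big(nm+\sqrt{nm(m+\tau\Delta)\kappa}\big)\log(2\kappa)\log\frac{C\mathcal E_0}\epsilon\Big)$$
*partial gradients. Relative to its own sequential bound, it has the speedups of Corollary 4.2.*

**Proof:** Strong convexity implies Assumption 2′, and $1/\sigma=\mathcal O(\rho^{-1}\log2\kappa)$. The extra factor does not depend on $\tau$. $\square$

**Remark:** This gives the square root speedup sought by Meng *et al.* [2016] on arbitrary data, with no relation required between sparseness and $\mu$. The number $T$ only sets a step size. No worker counts to $T$.

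## 5 Examples

Our results are theoretical, and we report no experiments. We describe three cases of the bounds.

**Linear models.** Let $f_i(x)=\ell_i(a_i^Tx)$. The sample cell only needs to store the scalar $a_i^T\phi_i$, so every atomic access involves a constant number of scalars. The cone $\mathcal K_i$ lies in the ray through $|a_i|$. Let $\bar a_{ij}=|P_ja_i|/\|P_ja_i\|$, or zero if $P_ja_i=0$. Assumption 3 then holds with
$$\Delta=\max_j\lambda_{\max}\Big(\frac1n\sum_i\bar a_{ij}\bar a_{ij}^T\Big).$$
For nonnegative unit feature vectors and $m=1$, this is the top eigenvalue of the second moment matrix of the data.

**A frequent feature.** Suppose each $a_i$ has $s$ nonzero entries of equal magnitude. One is an intercept shared by all samples, and every other feature has frequency at most $1/s$. Then $\Delta_0=1$, and for $\kappa\ge n$ the earlier bounds in Section 2.2 give linear speedup only for $\tau=\mathcal O(1)$.

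Take $m=1$. Separating the intercept and applying Cauchy–Schwarz gives $\frac1n\sum_i(\bar a_{i1}^Tx)^2\le\frac2s\|x\|^2$. Hence we may take $\Delta\le2/s$, and LAASGD has linear speedup up to $\tau$ of order $s$.

**Dense data.** If every $S_i$ is the full coordinate set, we can take $\Delta=1$. Coordinate sampling alone then gives linear speedup up to order $m$ workers.

## 6 Conclusions

The optimal accelerated rate for finite sums does not require a barrier, a counter or a clock. Once the anchors belong to the samples, variance reduction, coordinate sampling, acceleration and proximal steps fit into one fixed local rule.

Several limits remain. We require atomic access to a cell, which is stronger than the single-word atomic additions of Hogwild! [Recht *et al.*, 2011]. We keep the standard assumption that delays are independent of the current draw. We do not claim that the dependence on $\tau$ is optimal beyond the range of linear speedup, and we do not know whether the logarithm in Theorem 4.3 is necessary.
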